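\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Sharp limits of no-spillover eigenvalue embedding\\ for generic structured matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent{\bf Abstract.} A structured quadratic matrix polynomial can be perturbed so that a few eigenvalues move and all other eigenpairs stay in place. We determine how far this no-spillover phenomenon extends. We treat generic symmetric, Hermitian, $\star$-even and $\star$-odd polynomials of any size $n\ge2$ and degree $d\ge2$, where $n$ is even for $T$-odd polynomials and for $T$-even polynomials of odd degree. First, we compute the dimension of the space of structured polynomials that share a given set of eigenpairs, closed under the eigenvalue pairing. Then we prove that the structure-preserving eigenvalue embedding problem (SEEP) is locally solvable exactly when this dimension exceeds the number of independent eigenvalues to be assigned. For instance, a generic symmetric cubic is determined up to a scalar by any $2n+2$ of its $3n$ eigenpairs, and $p$ of its eigenvalues can be reassigned if and only if $p\ge n-1$. Finally, we show that sparsity and no spillover are incompatible. If a symmetric polynomial has a connected graph and generic diagonal entries, then a symmetric polynomial with at most $w$ nonzero entries per row that shares $(d+1)w$ of its eigenpairs is a multiple of it. For generic band polynomials of large size we find the exact threshold.

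\medskip\noindent{\bf Keywords.} Eigenvalue embedding problem, model updating, no spillover, structured matrix polynomial, inverse eigenvalue problem, sparsity

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 65F18, 93B55
}

\section{Introduction}

This paper asks how many eigenpairs of a structured matrix polynomial can be held fixed while the others are changed. The question underlies the \emph{structure-preserving eigenvalue embedding problem} (SEEP), also called model updating with \emph{no spillover}. One seeks a polynomial of the same size, degree and structure in which some eigenvalues are replaced by prescribed ones, and all remaining eigenvalues and eigenvectors are retained. Ganai and Adhikari \cite{GA} gave one closed formula that produces such updates for symmetric, Hermitian, $\star$-even and $\star$-odd quadratics. Their formula raises three questions. Does it give all the updates? Is there anything like it in higher degree? Can an update keep the sparsity of a finite element model? We answer these questions for generic polynomials.

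Fix $n\ge2$ and $d\ge2$. All matrix polynomials are $n\times n$ of degree at most $d$, unless stated otherwise. We work in one of four complex vector spaces $\Sp$, and call a polynomial or rational matrix \emph{structured} if it satisfies the identity defining $\Sp$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l|c|c|c|c}
type & identity & classes covered & $\nu$ & $\gamma$ & $\sigma_0(j)$ & $\sigma_1(j)$\\ \hline
S & $P(\lam)^T=P(\lam)$ & real or complex symmetric & 1 & $n$ & $\binom{j+1}2$ & $\binom{j+1}2$\\
H & none & Hermitian, $*$-even, $*$-odd & 1 & $2n-1$ & $j^2$ & $j^2$\\
E & $P(-\lam)^T=P(\lam)$ & real or complex $T$-even & 2 & $2n-1$ & $\binom{j+1}2$ & $\binom j2$\\
O & $P(-\lam)^T=-P(\lam)$ & real or complex $T$-odd & 2 & $2n-1$ & $\binom j2$ & $\binom{j+1}2$
\end{tabular}
\end{center}
Each class in the third column is $\Sp$ itself or a real form of $\Sp$. The even and odd coefficients of a structured $j\times j$ polynomial range over spaces of dimensions $\sigma_0(j)$ and $\sigma_1(j)$. We put $\ep=1$ in type E and $\ep=-1$ in type O. \emph{We assume that $n$ is even in type O, and in type E when $d$ is odd.} Otherwise the structure forces a zero or infinite eigenvalue.

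Call $P\in\Sp$ \emph{simple} if $\det P$ has $dn$ distinct roots $\lam_i$. Let $x_i,y_i$ be right and left eigenvectors, so that $P(\lam_i)x_i=0$ and $y_i^TP(\lam_i)=0$. The eigenvalues fall into \emph{orbits} of size $\nu$: singletons in types S and H, and pairs $\{\lam_i,-\lam_i\}$ in types E and O. We study the following problem.

\medskip
\noindent\textbf{(P) (Updates with no spillover)} Let $P\in\Sp$ be simple. Let $I$ index a union of orbits containing $k\ge1$ \emph{fixed} eigenvalues, and call the other $p=dn-k$ the \emph{changed} eigenvalues. Determine the size of the space
\begin{equation}\label{eq:V}
V=\{R\in\Sp:\ R(\lam_i)x_i=0,\ \ y_i^TR(\lam_i)=0\ \text{ for } i\in I\},
\end{equation}
and decide whether the $p$ changed eigenvalues can be assigned freely within $V$.
\medskip

For a real form we also require $I$ to be closed under the eigenvalue pairing of the class. The conditions on $y_i$ then follow from those on $x_i$, and $V$ is the complexification of the real space of updates in that class. So nothing is lost by working over $\C$.

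Most earlier work concerns degree two. No-spillover updating of symmetric quadratics was developed in \cite{CLX,CDLX,CCL,KD}, and the other symmetry classes were treated in \cite{GA} and, for pencils, in \cite{ADGK}. Cai and Xu \cite{CX} related non-uniqueness for complete eigendata to block diagonalizability. The closest precedent for our results is due to Cai, Kuo, Lin and Xu \cite{CKLX}. They showed that $k$ generic eigenpairs, $n<k\le2n$, can be realized by a real symmetric quadratic with nonsingular leading coefficient exactly when $k<n+(1+\sqrt{1+8n})/2$. In arbitrary degree, Rakshit and Khare \cite{RK} studied linearly structured polynomials with prescribed eigenpairs, and Zhao, Yuan and Liu \cite{ZYL} recently obtained spectral decompositions for all the classes above, with eigenvalue embedding as a motivation. Tridiagonal quadratics with partial eigendata are studied in \cite{Bai}. To our knowledge, neither the dimension of $V$ nor the solvability of the SEEP has been determined in general degree. The difficulty is that the eigenpairs of a structured polynomial are far from generic data, so the equations in \eqref{eq:V} can be highly dependent.

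Our contributions are as follows. Each orbit imposes at most $\gamma$ conditions in \eqref{eq:V}. Write $k=qn+r$ with $0\le r<n$, and put
\begin{equation}\label{eq:N}
N(k)=\dim\Sp-\frac{\gamma k}{\nu},\qquad
\delta(k)=\begin{cases}\sigma_0(n-r)&\text{if } d=2q,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\begin{enumerate}
\item For generic $P$ and every $I$, we have $\dim V=\max\{N(k),\,1+\delta(k)\}$ (Theorem \ref{thm:dim}). This gives the exact number of eigenpairs that determine $P$ up to a scalar. In the symmetric case it also decides when the formula of \cite{GA} is complete, and it extends the threshold of \cite{CKLX}, over $\C$, to every degree.
\item For generic $P$, the SEEP is locally solvable if and only if $\dim V>p/\nu$ (Theorem \ref{thm:seep}). For symmetric polynomials, every $p\ge1$ is admissible when $d=2$, whereas $p\ge n-1$ is necessary as soon as $d\ge3$.
\item For a symmetric polynomial with connected graph and generic diagonal, a sparse update that is not a rescaling retains a number of eigenpairs that is bounded independently of $n$ (Theorem \ref{thm:sparse}). The exact bound is found for generic band polynomials of large size (Theorem \ref{thm:band}).
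\end{enumerate}
The negative statements hold even if all fixed eigenpairs are known. The main new step is Proposition \ref{prop:key}. It differentiates a linear dependence along a family, in the spirit of Terracini's method for secant varieties (see \cite{CC}). We combine it with Harris's uniform position principle \cite{Ha} and with minimal polynomial bases in the sense of Forney \cite{Fo}. What we need of these ideas is proved below.

Section 2 prepares the genericity argument and a factorization of the elements of $V$. Section 3 treats structured and sparse perturbations. Section 4 solves the SEEP, and Section 5 evaluates the thresholds in examples.

\medskip\noindent\textbf{Notation.} \emph{Generic} means outside a proper algebraic subset of the family considered. Real forms are Zariski dense, so this includes almost every member of each class in the table. Coordinate vectors are written $e_a$. The symbol $O(\lam^l)$ refers to $\lam\to\infty$. In types E and O, $i'$ is the index of $-\lam_i$. The \emph{graph} of a symmetric polynomial has an edge $ab$ whenever its $(a,b)$ entry is not identically zero.

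\section{Eigenpairs of structured matrix polynomials}

Let $P$ be simple, and normalize $y_i^TP'(\lam_i)x_i=1$. Then $P(\lam)^{-1}=\sum_i x_iy_i^T/(\lam-\lam_i)$. In types E and O, $\det P$ is even, so no eigenvalue is zero, and $x_{i'}y_{i'}^T=-\ep\,y_ix_i^T$. For $R\in\Sp$ put
\[
t_i(R)=y_i^TR'(\lam_i)x_i,\qquad V^0=\{R\in V:\ t_i(R)=0\text{ for all }i\in I\}.
\]
The number $t_i(R)$ depends only on the orbit of $\lam_i$, and $t_i(P)=1$.

\subsection{Generic polynomials}

\begin{lemma}\label{lem:mono}
Let $\mathbb A$ be one of the spaces $\Sp$. Alternatively, let $\mathbb A$ be an affine space of symmetric polynomials that contains $P_0+\diag(f_1,\dots,f_n)$ for one $P_0$ with connected graph and all scalar polynomials $f_a$ of degree at most $d$. Then the pairs formed by a simple $P\in\mathbb A$ and an ordering of its orbits make up a nonempty irreducible variety.
\end{lemma}

\begin{proof}
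The pairs form a finite unramified cover of the set of simple elements of $\mathbb A$. It suffices to show that loops in some subfamily induce every permutation of the orbits.

Consider first the family $P_0+\diag(f_a)$. This part of the argument works for all $n,d\ge1$, and we may assume that $P_0$ has zero diagonal. For an invertible constant diagonal matrix $D$, the polynomial $\diag(f_a)+DP_0D$ is congruent to a member of the family. Loops can be pushed off the hypersurface $\det D=0$, so we may use all diagonal $D$. Taking $D=0$, we can permute the roots of each $f_a$ arbitrarily.

Suppose $h=(P_0)_{ab}\ne0$. Let $D$ have entries $\sqrt\eta$ at $a,b$ and zeros elsewhere. The determinant is then $(f_af_b-\eta^2h^2)\prod_{c\ne a,b}f_c$. Give $f_b$ a root $\beta$ with $h(\beta)\neq0$, give $f_a$ the root $\beta+\eta\alpha$, and keep all other roots fixed, distinct and away from $\beta$. Put $\lam=\beta+\eta z$. As $\eta\to0$, the equation for the two eigenvalues near $\beta$ tends to $z(z-\alpha)=c_0$ with $c_0\ne0$. A loop in $\alpha$ exchanges its two solutions. Thus a root of $f_a$ can be transposed with a root of $f_b$. Since the graph is connected, we obtain all permutations.

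The spaces of types S and H contain such a family. For types E and O with $n$ even, use the polynomials
\begin{equation}\label{eq:block}
\begin{bmatrix}0&L(\lam)\\ \ep L(-\lam)^T&0\end{bmatrix}
\end{equation}
with $L$ symmetric of size $n/2$. For type E with $n$ odd, use $L(\lam^2)$ with $L$ symmetric of degree $d/2$. In both cases the orbits correspond to the eigenvalues of $L$.
\end{proof}

We shall use the lemma in the following form.
\begin{quote}
\textbf{(G)} Let a subspace of a fixed vector space be defined by linear equations that depend algebraically on $P\in\mathbb A$ and on the eigendata of its ordered orbits. For generic $P$, its dimension is the same for every ordering. This dimension is the minimum over all simple $P\in\mathbb A$ and all orderings.
\end{quote}
Indeed, the dimension is minimal off a proper closed subset of the irreducible variety in Lemma \ref{lem:mono}, and the image of that subset in $\mathbb A$ has smaller dimension than $\mathbb A$.

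\subsection{A factorization of the updates}

Recall that $k=qn+r$. Put $s=n-r$, and set $q_a=q$ for $a\le s$ and $q_a=q+1$ for $a>s$. Thus $\sum_a q_a=k$. Given distinct numbers $\lam_i$, $i\in I$, call a polynomial matrix $U$ a \emph{frame} if its $a$th column has degree at most $q_a$ and $\det U$ is a nonzero multiple of $\prod_{i\in I}(\lam-\lam_i)$. Each $U(\lam_i)$ then has rank $n-1$, and $U(\lam)\diag(\lam^{-q_a})$ is finite and invertible at infinity.

Call vectors $(z_i)_{i\in I}$ \emph{poised} if $u=0$ is the only vector polynomial with $\deg u_a<q_a$ for all $a$ and $z_i^Tu(\lam_i)=0$ for all $i$. This says that a $k\times k$ linear system is nonsingular, which is an open condition.

\begin{lemma}\label{lem:frame}
If $(z_i)$ is poised, there is a frame $U$ with $z_i^TU(\lam_i)=0$ for all $i$, such that $U^T$ is also a frame. For generic $P\in\Sp$ and every $I$, both $(x_i)_{i\in I}$ and $(y_i)_{i\in I}$ are poised.
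\end{lemma}

\begin{proof}
Take as $a$th column the unique vector $\lam^{q_a}e_a+u$, with $\deg u_b<q_b$, that satisfies the $k$ conditions. The determinant is monic of degree $k$ and vanishes at every $\lam_i$. The degree bounds for $U$ and $U^T$ hold because the $q_a$ differ by at most one.

By (G), one example suffices for the second claim. In types S and H, take $P$ diagonal, with $q_a$ of the fixed eigenvalues among the roots of its $a$th entry. In types E and O, $k$ is even. So the coordinates can be grouped into pairs with equal $q_a$, apart from one coordinate with even $q_a$ when $n$ is odd. Put a $2\times2$ block \eqref{eq:block} on each pair, with $q_a$ fixed roots of the scalar $L$. On the remaining coordinate, if any, put an even scalar polynomial with $q_a$ fixed roots. In all cases the eigenvectors are coordinate vectors, and $e_a$ occurs $q_a$ times on each side. The linear system splits into Vandermonde systems.
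\end{proof}

We refer to the example in this proof as the \emph{decoupled polynomial}. The next lemma applies to data $(\lam_i,x_i,y_i)$, whether or not they are given as eigendata of some $P$.

\begin{lemma}\label{lem:fact}
Let $U,W$ be frames, with $W=U$ in type S and $W(\lam)=U(-\lam)$ in types E and O. Let $y_i,g_i$ span the left and right kernels of $U(\lam_i)$, and let $x_i,h_i$ span those of $W(\lam_i)$. Scale so that $h_i=g_i$ in type S and $g_{i'}h_{i'}^T=-\ep h_ig_i^T$ in types E and O. Then $V$ consists of the matrices $R=UZW^T$ with
\begin{equation}\label{eq:Z}
Z(\lam)=Z_{\rm pol}(\lam)+\sum_{i\in I}\frac{\tau_i\,g_ih_i^T}{\lam-\lam_i},\qquad Z_{ab}=O(\lam^{d-q_a-q_b}),
\end{equation}
where $Z_{\rm pol}$ is a structured polynomial and $\tau$ is constant on orbits. Each $\tau_i$ is a fixed nonzero multiple of $t_i(R)$.
\end{lemma}

\begin{proof}
The residues of $U^{-1}$ and $W^{-T}$ at $\lam_i$ are nonzero multiples of $g_iy_i^T$ and $x_ih_i^T$. If $R\in V$, then $Z=U^{-1}RW^{-T}$ has at most a simple pole at $\lam_i$, and its residue is a fixed nonzero multiple of $g_i\,(y_i^TR'(\lam_i)x_i)\,h_i^T$. Conversely, for $Z$ as in \eqref{eq:Z}, both $UZ$ and $ZW^T$ are polynomials. Hence $R$ is a polynomial with $R(\lam_i)x_i=0$ and $y_i^TR(\lam_i)=0$. The behaviour of frames at infinity makes $\deg R\le d$ equivalent to the growth condition. Finally, $R$ is structured exactly when $Z$ is.
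\end{proof}

Three cases of \eqref{eq:Z} will be used.
\begin{itemize}
\item[(a)] If $k\le\lceil d/2\rceil n$, then $d-q_a-q_b\ge-1$ for all $a,b$, and $\tau$ is unconstrained.
\item[(b)] Let $d$ be even and $k=dn/2+r$ with $0\le r\le n$. Here we allow $r=n$, $s=0$. Split $g_i=(a_i,b_i)$ and $h_i=(\hat a_i,\hat b_i)$ in $\C^s\oplus\C^r$. Then $Z_{\rm pol}=Z_0\oplus0$ with $Z_0$ a constant structured $s\times s$ matrix, and the only constraint is
\begin{equation}\label{eq:con}
\sum_o\tau_oG_o=0,\qquad G_o=\sum_{i\in o}b_i\hat b_i^T,
\end{equation}
where $o$ runs over the fixed orbits. Each $G_o$ has the symmetry of an odd coefficient, so it lies in a space $\mathbb M$ of dimension $\sigma_1(r)$. Substitution from the table gives
\begin{equation}\label{eq:Neven}
N(k)=\sigma_0(s)+k/\nu-\sigma_1(r).
\end{equation}
\item[(c)] If $2q>d$, then $Z_{\rm pol}=0$.
\end{itemize}

\section{Preserving eigenpairs under perturbations}

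\subsection{Structured perturbations}

We first describe the linear dependences among the equations \eqref{eq:V}. Let $\mathcal F$ be the space of tuples $(F_i)_{i\in I}$ of matrices of the form $F_i=x_iu_i^T+w_iy_i^T$, subject to $F_i=F_i^T$ in type S and to $F_{i'}=\ep F_i^T$ in types E and O. It has dimension $\gamma k/\nu$, and $V$ is its annihilator under the pairing $\sum_i\tr(F_iR(\lam_i))$. Let $\mathcal C\subset\mathcal F$ be the subspace that annihilates all of $\Sp$. Then
\begin{equation}\label{eq:index}
\dim V=N(k)+\dim\mathcal C .
\end{equation}
The matrix $\sum_i\lam_i^lF_i$ has the same symmetry as the $l$th coefficient of an element of $\Sp$. Hence $(F_i)\in\mathcal C$ if and only if these sums vanish for $0\le l\le d$, that is,
\begin{equation}\label{eq:decay}
F(\lam):=\sum_{i\in I}\frac{F_i}{\lam-\lam_i}=O(\lam^{-d-2}).
\end{equation}
In particular, no nonzero element of $\mathcal C$ is supported on a single orbit.

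\begin{proposition}\label{prop:key}
Let $P\in\Sp$ be generic. If $R\in V$ and $(F_i)\in\mathcal C$, then $(t_i(R)F_i)\in\mathcal C$.
\end{proposition}

\begin{proof}
Put $A=P^{-1}R$, $B=RP^{-1}$ and $t_i=t_i(R)$. Since $R\in V$, both $A$ and $B$ are holomorphic at every fixed $\lam_i$. Let $A_i,B_i$ be their values there. From $PA=R$ we get $P(\lam_i)A_ix_i=0$, so $A_ix_i$ is a multiple of $x_i$. Differentiating $PA=R$ and multiplying by $y_i^T$ and $x_i$ identifies the multiple. With the same argument for $B$, we obtain
\[
A_ix_i=t_ix_i,\qquad y_i^TB_i=t_iy_i^T .
\]

Take any $\Delta\in\Sp$, and let $\lam_i(\eta),x_i(\eta),y_i(\eta)$ be analytic eigendata of $P+\eta\Delta$. By (G) and \eqref{eq:index}, $\dim\mathcal C$ is constant near $P$. So $(F_i)$ extends analytically to dependences $F_i(\eta)=x_i(\eta)u_i(\eta)^T+w_i(\eta)y_i(\eta)^T$ for $P+\eta\Delta$. These annihilate the fixed polynomial $R$:
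\begin{equation}\label{eq:fam}
\sum_{i\in I}\Big[u_i(\eta)^TR(\lam_i(\eta))x_i(\eta)+y_i(\eta)^TR(\lam_i(\eta))w_i(\eta)\Big]=0 .
\end{equation}
At $\lam=\lam_i(\eta)$ we have $Rx_i(\eta)=BPx_i(\eta)=-\eta B\Delta x_i(\eta)$, and likewise $y_i(\eta)^TR=-\eta\,y_i(\eta)^T\Delta A$. Divide \eqref{eq:fam} by $-\eta$ and let $\eta\to0$. This gives $\sum_i\tr(\widehat F_i\Delta(\lam_i))=0$, where
\begin{equation}\label{eq:hat}
\widehat F_i=x_iu_i^TB_i+A_iw_iy_i^T=A_iF_i+F_iB_i-t_iF_i .
\end{equation}
The last expression does not depend on $\Delta$. We have $B=A^T$ in type S and $A(-\lam)=B(\lam)^T$ in types E and O, so $(\widehat F_i)\in\mathcal F$. As $\Delta$ was arbitrary, $(\widehat F_i)\in\mathcal C$.

Form $F(\lam)$ and $\widehat F(\lam)$ as in \eqref{eq:decay}. The residue of $P\widehat F-RF$ at $\lam_i$ is
\[
P(\lam_i)A_iw_iy_i^T-R(\lam_i)w_iy_i^T=0 .
\]
So $P\widehat F-RF$ is a polynomial. It is $O(\lam^{-2})$ by \eqref{eq:decay}, and therefore zero. Thus $\widehat F=AF$, and $\widehat F_i=A_iF_i$. The same argument for $\widehat FP-FR$ gives $\widehat F_i=F_iB_i$. Now \eqref{eq:hat} reads $\widehat F_i=2\widehat F_i-t_iF_i$, that is, $\widehat F_i=t_iF_i$.
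\end{proof}

\begin{theorem}\label{thm:dim}
For generic $P\in\Sp$ and every union of orbits containing $k\ge1$ eigenvalues,
\[
\dim V=\max\{N(k),\ 1+\delta(k)\},
\]
with $N$ and $\delta$ as in \eqref{eq:N}.
\end{theorem}

\begin{proof}
If there is only one fixed orbit, then $\mathcal C=0$. Otherwise apply (G) to $V$ and to its subspaces $\{t_i=t_j\}$. The identity $t_i=t_j$ holds on $V$ either for all pairs of distinct fixed orbits or for none.

In the first case $V=\C P\oplus V^0$. In the second case there is an $R\in V$ whose values $t_i(R)$ on distinct orbits are distinct. By Proposition \ref{prop:key}, $\mathcal C$ is invariant under multiplication by any polynomial in $t_i(R)$, and hence under projection onto a single orbit. So $\mathcal C=0$ and $\dim V=N(k)$. Since $N(k)$ and $1+\dim V^0$ are always lower bounds for $\dim V$, we conclude that
\[
\dim V=\max\{N(k),\ 1+\dim V^0\}.
\]
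By Lemma \ref{lem:frame}, Lemma \ref{lem:fact} applies, and $V^0$ corresponds to $\tau=0$. If $2q\ge d$, cases (b) and (c) give $\dim V^0=\delta(k)$. If $2q<d$, the $t_i$ are unconstrained by case (a). Then $\mathcal C=0$ and $\dim V=N(k)\ge1$, as claimed.
\end{proof}

\begin{corollary}\label{cor:det}
A union of orbits containing $k$ eigenpairs determines a generic $P\in\Sp$ up to a scalar if and only if $k\ge(\lfloor d/2\rfloor+1)n$ and $N(k)\le1$. For symmetric polynomials the least such $k$ is
\[
\kappa(n,d)=\max\Big\{\big(\lfloor d/2\rfloor+1\big)n,\ \Big\lceil\frac{(d+1)(n+1)}2-\frac1n\Big\rceil\Big\}.
\]
\end{corollary}

\begin{proof}
If $2q\le d$, then \eqref{eq:Z} allows a nonzero constant $Z$ supported on the leading $s\times s$ block. (In type O, $s$ is even, so $s\ge2$.) Hence $V^0\neq0$. If $2q>d$, then $\dim V=\max\{N(k),1\}$.
\end{proof}

\begin{corollary}\label{cor:pre}
Let $1\le k\le dn$. Generic pairs $(\lam_i,x_i)\in\C\times\C^n$, $1\le i\le k$, are eigenpairs of a simple complex symmetric polynomial of degree $d$ if and only if $N(k)>\delta(k)$.
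\end{corollary}

\begin{proof}
The map $P\mapsto(\lam_i,[x_i])_{i\le k}$ takes values in a variety of dimension $kn$. Differentiating $P(\lam_i)x_i=0$ shows that the kernel of its differential is $V$. So the map is dominant exactly when $\dim V=N(k)$ generically.
\end{proof}

\begin{remark}[Relation to Cai, Kuo, Lin and Xu \cite{CKLX}]
For even $d$ and $k=dn/2+r$ with $0\le r\le n$, formula \eqref{eq:Neven} turns the condition of Corollary \ref{cor:pre} into $\binom r2<dn/2$. For $d=2$ this is $k<n+(1+\sqrt{1+8n})/2$, the threshold of \cite{CKLX}. For odd $d$ the condition is $k<(d+1)(n+1)/2$.
\end{remark}

\begin{remark}[Completeness of the updates of Ganai and Adhikari \cite{GA}]\label{rem:GA}
Let $Q(\lam)=\lam^2M+\lam D+K$ be a generic symmetric quadratic, and let $(X_c,\Lambda_c)$ collect $p$ changed eigenpairs, $1\le p\le n$. The perturbations in \cite[Section 3.2]{GA} have the form $LZL^T$, where $Z=Z^T$ and
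\[
L(\lam)=\lam MX_c+MX_c\Lambda_c+DX_c=Q(\lam)X_c(\lam-\Lambda_c)^{-1}.
\]
They lie in $V^0$, because $x_i^TL(\lam_i)=0$ for $i\in I$. By Lemma \ref{lem:frame}, $X_c$ has full column rank, so the matrices $LZL^T$ fill the $\binom{p+1}2$-dimensional space $V^0$. By Theorem \ref{thm:dim} and \eqref{eq:Neven}, \emph{every no-spillover update equals $cQ+LZL^T$ if and only if $\binom{n-p}2\ge n-1$.} The family with the additional scalar $c$ appears in \cite{KD}.
\end{remark}

\subsection{Sparse perturbations}

In the next theorem the couplings between different degrees of freedom are arbitrary. Only the diagonal entries are generic.

\begin{theorem}\label{thm:sparse}
Let $P_0$ be any symmetric polynomial with connected graph, and let $P=P_0+\diag(f_1,\dots,f_n)$ with generic scalar polynomials $f_a$ of degree at most $d$. Let $R$ be a matrix polynomial with at most $w$ nonzero entries in each row, in any positions. Suppose that $R(\lam_i)x_i=0$ for at least $(d+1)w$ of the eigenpairs of $P$. Then the same holds for all eigenpairs of $P$. If $R$ is symmetric, then $R$ is a scalar multiple of $P$.
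\end{theorem}

\begin{proof}
Fix a set $S$ of at most $w$ coordinates. Consider the row polynomials $u$ of degree at most $d$ that are supported on $S$ and satisfy $u(\lam_i)x_i=0$ for $j$ given eigenpairs. By (G), their dimension $\rho(j)$ does not depend on which $j$ eigenpairs are given. If $\rho(j+1)=\rho(j)$, then every $u$ annihilating $j$ eigenpairs annihilates any further one, and so all of them. Thus $\rho$ decreases strictly until it becomes constant, and $\rho(0)\le(d+1)w$. It follows that a row supported on $S$ which annihilates $(d+1)w$ eigenpairs annihilates them all. Then $uP^{-1}$ has no poles and is bounded at infinity, so
\begin{equation}\label{eq:row}
u=c^TP\quad\text{for a constant vector }c .
\end{equation}
Applying this to each row gives $R=GP$ with $G$ constant, which proves the first claim.

Now let $I$ consist of all $dn$ eigenvalues, in type S. As above, every $\widetilde R\in V$ equals $\widetilde GP$ with $\widetilde G$ constant. Then $P^{-1}\widetilde R=\widetilde G^T$, and so $\widetilde G^Tx_i=t_i(\widetilde R)x_i$, as at the start of the proof of Proposition \ref{prop:key}. Hence $t_i(\widetilde R)$ takes at most $n<dn$ values. So $V$ is a finite union of its subspaces $\{t_i=t_j\}$ with $i\ne j$, and one of them equals $V$. By (G), all of them do. Since the $x_i$ span $\C^n$, the matrix $\widetilde G$ is scalar. This applies to $R$ when $R$ is symmetric.
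\end{proof}

A pattern with $E$ edges and full diagonal carries $(d+1)(n+E)$ parameters, and an eigenpair imposes at most $n$ conditions. So for patterns with $w$ entries in every row, the bound $(d+1)w$ is within a factor of two of the best possible. For band polynomials we can be exact.

\begin{theorem}\label{thm:band}
Let $b\ge1$ and $n\ge(d+1)\binom{b+1}2+2$. Let $P$ be generic among symmetric polynomials whose $(i,j)$ entries vanish for $|i-j|>b$. Then $k$ eigenpairs determine $P$ up to a scalar within this space if and only if $k\ge(d+1)(b+1)$.
\end{theorem}

\begin{proof}
The space has dimension $(d+1)\big((b+1)n-\binom{b+1}2\big)$. For $k<(d+1)(b+1)$, subtracting $kn$ leaves at least $n-(d+1)\binom{b+1}2\ge2$. So $P$ is not determined.

Let $k\ge(d+1)(b+1)$, and let $R$ be a symmetric band polynomial with the $k$ given eigenpairs. Property (G) holds for the band family, so the proof of Theorem \ref{thm:sparse} applies to it. In particular, \eqref{eq:row} holds for every row of $R$ with at most $b+1$ nonzero entries.

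Put $S_j=\{j,\dots,j+b\}$. We claim that if $c^TP$ is supported on $S_j$, then $c=0$ when $2\le j\le n-b-1$, and $c\in\C e_1$ when $j=1$. By semicontinuity it suffices to bound the dimension of the space of such $c$ for one band polynomial. For $j\ge2$, put $l=\min\{b,j-1\}$. Let $\pi$ shift the first $l$ elements of $S_j$ to the left by $l$, and the others to the right by $b+1-l$. For $j=1$, let $\pi$ shift $2,\dots,b+1$ to the right by $b$. Since $n\ge2b+2$, the map $\pi$ is an injection into the complement of $S_j$, and $|\pi(a)-a|\le b$. Take diagonal entries $\lam$ outside $S_j$, entries $1$ at $(a,\pi(a))$ and $(\pi(a),a)$, and zeros elsewhere. The columns outside $S_j$ then force all components of $c$ to vanish, except $c_1$ when $j=1$. This proves the claim.

The first row of $R$ is supported on $S_1$. After subtracting a multiple of $P$, we may therefore assume that it is zero. If the first $j-1$ rows vanish, then by symmetry row $j$ is supported on $S_j$, and so it vanishes too, as long as $j\le n-b-1$. What remains of $R$ lies in the trailing block of size $b+1$. Every row now has at most $b+1$ nonzero entries, so $R$ is a multiple of $P$ by the proof of Theorem \ref{thm:sparse}.
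\end{proof}

\section{Solution of the SEEP in arbitrary degree}

Let $p\ge1$, and let $m=p/\nu$ be the number of changed orbits. For $R\in V$ put
\[
\chi_R(\lam)=\det R(\lam)\Big/\prod_{i\in I}(\lam-\lam_i).
\]
This polynomial has degree at most $p$, and it is even in types E and O. Its roots are the new eigenvalues. Near an $R$ for which $\chi_R$ has $p$ distinct roots, choosing one root from each orbit defines a holomorphic map $\mu$ from $V$ to $\C^m$. We say that the SEEP is \emph{locally solvable} if the differential of $\mu$ at $P$ is onto.

In that case every set of aimed eigenvalues that is near the changed set and respects the pairing is attained by a structured polynomial near $P$. This also holds in each real form, since a real linear map is onto when its complexification is. Such small updates keep definite coefficients definite. Within $\Sp$ the map to the new eigenvalues is then dominant, so almost every aimed set is attained.

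\begin{theorem}\label{thm:seep}
Let $P\in\Sp$ be generic, and let $I$ be any union of orbits with $k,p\ge1$. The SEEP is locally solvable if and only if $\dim V>m$. Equivalently, it is locally solvable if and only if
\[
k\le\frac{(d+1)n}2+\theta\qquad\text{or}\qquad\delta(k)\ge m,
\]
where $\theta$ is given by
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
{\rm S} & {\rm H} & {\rm E, O} ($d$ odd) & {\rm E} ($d$ even) & {\rm O} ($d$ even)\\ \hline
$1$ & $\frac12$ & $\frac{n-2}{2n-2}$ & $1$ & $-\frac1{n-1}$
\end{tabular}
\end{center}
Otherwise the attainable sets of aimed eigenvalues form a family of dimension less than $m$.
\end{theorem}

The proof reduces to the construction of one example, by the following lemma.

\begin{lemma}\label{lem:test}
Take data as in Lemma \ref{lem:fact}, and an $R\in V$ for which $\chi_R$ has $p$ distinct roots. Suppose that one of the following holds:
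\begin{itemize}
\item[(i)] the differential of $\mu$ at $R$ is onto, and $\dim V$ has the value given in Theorem \ref{thm:dim};
\item[(ii)] the differential of $\mu$ at $R$ maps $V^0$ onto $\C^m$.
\end{itemize}
Then the SEEP with $k$ fixed eigenvalues is locally solvable for generic $P$ and every $I$.
\end{lemma}

\begin{proof}
The hypotheses are open in $R$. By moving $R$ slightly we can keep the roots of $\chi_R$ away from the $\lam_i$, so we may assume that $R$ is simple. At a simple polynomial, the differential of $\mu$ is $\Delta\mapsto(-y_j^T\Delta(\lam_j)x_j)_j$, with one changed index $j$ from each orbit. In case (i), its kernel in $V$ has dimension $\dim V-m$ at $R$. By (G), the kernel is no larger for generic $P$, while $\dim V$ is the same. In case (ii), argue in the same way with $V^0$, whose dimension is the same for all data that admit frames.
\end{proof}

In the coordinates \eqref{eq:Z}, $\chi_R$ is a constant multiple of $\det Z\prod_{i\in I}(\lam-\lam_i)$. Let $Z^{(j)}$ be $Z$ with its $j$th pole term omitted. Where $Z^{(j)}$ is invertible, the determinant formula for a rank-one update shows that the roots of $\chi_R$ near $\lam_j$ are the solutions of
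\begin{equation}\label{eq:root}
\lam-\lam_j+\tau_j\,h_j^TZ^{(j)}(\lam)^{-1}g_j=0 .
\end{equation}
In particular, suppose that $\tau_j=0$ and $Z(\lam_j)$ is invertible. Then $\lam_j$ is a simple root of $\chi_R$, and its first-order displacement under any variation in $V$ is
\begin{equation}\label{eq:disp}
-\dot\tau_j\,h_j^TZ(\lam_j)^{-1}g_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:seep}]
Substitution in \eqref{eq:N} shows that $N(k)>m$ is equivalent to $k\le(d+1)n/2+\theta$. So the two criteria agree, by Theorem \ref{thm:dim}. Scaling $R$ does not change its eigenvalues, so the attainable sets form a family of dimension at most $\dim V-1$. This proves necessity and the last statement. Now assume $\dim V>m$.

\medskip\noindent\emph{Case 1: $k\le\lceil d/2\rceil n$.}
Take the decoupled polynomial. Its changed eigenvalues are roots of scalar entries, and they can be moved freely without affecting the fixed eigenpairs. By case (a) of \eqref{eq:Z}, $\dim V$ is the same for all data that admit frames. So Lemma \ref{lem:test}(i) applies.

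\medskip\noindent\emph{Case 2: $d$ is odd and $k>(d+1)n/2$.}
Here $\delta(k)=0$. The values of $\theta$ leave only type S with $k=(d+1)n/2+1$. Then $r=1$, $p=k-n-2$ and $N(k)=p+1$.

Choose generic $\lam_i$, and generic $g_i=h_i$ with last coordinate $1$. The $g_i$ are poised, so there is a frame with $U(\lam_i)g_i=0$. Moreover, any $n+1$ of the vectors $(g_i,\lam_i)\in\C^{n+1}$ are linearly independent. In \eqref{eq:Z} we have $Z_{\rm pol}=0$, and the growth conditions are
\[
\sum_i\tau_ig_i=0,\qquad\sum_i\tau_i\lam_i=0 .
\]
Hence $\dim V=k-n-1=N(k)$.

Let $I_0\subset I$ have $n+2$ elements. There is a solution $\tau$ supported on $I_0$, unique up to scale and nonzero at each index of $I_0$. Let $Y$ be the corresponding matrix $Z$. We show that $Y(\lam)$ is invertible whenever $\lam$ is not a pole. Suppose $Y(\lam)v=0$, and put $z_i=\tau_i\,g_i^Tv/(\lam-\lam_i)$ for $i\in I_0$. Then $\sum z_ig_i=0$, and in particular $\sum z_i=0$. Also $\sum z_i(\lam-\lam_i)=\sum\tau_ig_i^Tv=0$, so $\sum z_i\lam_i=0$. Thus $z=c\tau$ for some $c$, that is, $g_i^Tv=c(\lam-\lam_i)$ on $I_0$. Since the vectors $(g_i,\lam_i)$ span $\C^{n+1}$ and each $g_i$ has last coordinate $1$, this forces $c=0$ and $v=0$.

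At $Z=Y$, the roots of $\chi$ are therefore the $p$ numbers $\lam_j$ with $j\notin I_0$. The corresponding $\dot\tau_j$ can be prescribed freely. The matrix $Y$ does not depend on these $g_j$, so $g_j^TY(\lam_j)^{-1}g_j\ne0$ by genericity. By \eqref{eq:disp}, Lemma \ref{lem:test}(i) applies.

\medskip\noindent\emph{Case 3: $d$ is even and $k>dn/2$.}
Since $\theta\le1$, we have $k=dn/2+r$ with $1\le r\le n$. We are in case (b) of \eqref{eq:Z}, and $p=k-2r$. Put
\[
\beta=\sigma_1(r)-2r/\nu+1,\qquad m_1=\min\{m,\beta\}.
\]
The table gives $\beta=\binom{r-1}2$ in types S and E, $\beta=(r-1)^2$ in type H, and $\beta=\binom r2+1$ in type O. So $\beta\ge0$. By Theorem \ref{thm:dim} and \eqref{eq:Neven}, the generic dimension of $V$ is $\sigma_0(s)+\max\{1,\,m-\beta+1\}$. Our assumption is therefore $m_1\le\sigma_0(s)$. In type O both $r$ and $s$ are even.

\emph{The first $2r$ poles.} Take a generic structured quadratic $Q$ of size $r$, and write
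\[
Q(\lam)^{-1}=\sum_{i\in I_0}\frac{b_i\hat b_i^T}{\lam-\lam_i},\qquad|I_0|=2r .
\]
Put $a_i=\hat a_i=0$ for $i\in I_0$. The matrices $G_o$ with $o\subset I_0$ sum to zero, and up to scale this is their only linear relation. For $r=1$ this is immediate. For $r\ge2$, a relation $\tau$ gives a structured matrix $X=\sum\tau_ib_i\hat b_i^T/(\lam-\lam_i)=O(\lam^{-2})$. Then $QXQ$ is a structured quadratic with all the eigenpairs of $Q$. Corollary \ref{cor:det} applies to $Q$, because its count $N(2r)$ equals $1-\beta\le1$. So $QXQ\in\C Q$, and $\tau$ is constant. Consequently these $G_o$ span a subspace of codimension $\beta$ in $\mathbb M$.

\emph{The other $p$ poles.} Fix an invertible structured $Z_0$ of size $s$, and put $Y=Z_0\oplus Q^{-1}$. Add $m$ new orbits of points $\lam_j$, $j\in J$. Split $J=J_1\cup J_2$, where $J_1$ contains $m_1$ orbits. Choose $g_j,h_j$ for $j\in J$ generically, subject to the relations in Lemma \ref{lem:fact}. Then the following hold.
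\begin{enumerate}
\item $h_j^TY(\lam_j)^{-1}g_j\ne0$ for all $j\in J$.
\item The functionals $\Gamma\mapsto\hat a_j^T\Gamma a_j$ on constant structured $s\times s$ matrices, one for each orbit of $J_1$, are independent. Indeed, functionals of this form span the dual space, and $m_1\le\sigma_0(s)$.
\item If $m>\beta$, the $G_o$ with $o\subset I_0\cup J_1$ span $\mathbb M$. Indeed, matrices of the form $G_o$ span $\mathbb M$, and $J_1$ contributes $\beta$ generic ones.
\item The families $(g_i)$ and $(h_i)$, $i\in I=I_0\cup J$, are poised.
\end{enumerate}
To see (4), let $u=(u_1,u_2)$ be a row polynomial with $\deg u_1<d/2$ and $\deg u_2\le d/2$ that annihilates the $g_i$, $i\in I_0$. Then $u_2=vQ$ with $\deg v<d/2-1$. Choose $d/2$ of the $g_j$ equal to $(e_a,0)$ for each $a\le s$. Choose $d/2-1$ of them equal to $(0,Q(\lam_j)^{-1}e_a)$ for each $a\le r$. These $p$ conditions force $u=0$. So a generic choice is poised, and the same argument applies to $(h_i)$.

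\emph{The example.} Let $\tau=1$ on $I_0$, $\tau=\eta$ on $J_1$ and $\tau=0$ on $J_2$. The $b_i$ with $i\in I_0$ span $\C^r$, and so do the $\hat b_i$. Hence $\sum_{o\subset I_0}G_o$, as a function of these vectors, is a submersion onto $\mathbb M$. We may thus alter them by $O(\eta)$, analytically in $\eta$ and independently of $Z_0$, so that \eqref{eq:con} holds. Properties (3) and (4) persist for small $\eta$, and the frames exist by Lemma \ref{lem:frame}.

At $\eta=0$ we have $Z=Y$, and $\chi$ has the $p$ distinct roots $\lam_j$, $j\in J$. For $j\in J_1$, equation \eqref{eq:root} shows that the root near $\lam_j$ is
\[
\mu_j=\lam_j-\eta\big(\hat a_j^TZ_0^{-1}a_j+\hat b_j^TQ(\lam_j)b_j\big)+O(\eta^2),
\]
analytically in $(\eta,Z_0)$. By (2), for small $\eta\ne0$, variations of $Z_0$ move the roots belonging to $J_1$ freely. If $m\le\beta$, then $J_1=J$, and Lemma \ref{lem:test}(ii) applies.

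If $m>\beta$, then (3) gives $\dim V=\sigma_0(s)+k/\nu-\sigma_1(r)=N(k)$, which is the generic value. It also shows that $\dot\tau$ can be prescribed freely on the orbits of $J_2$. By (1) and \eqref{eq:disp}, these variations move the roots belonging to $J_2$ freely, while variations of $Z_0$ do not move them. So the differential of $\mu$ is block triangular with surjective diagonal blocks, and Lemma \ref{lem:test}(i) applies.
\end{proof}

\begin{corollary}\label{cor:sym}
For a generic real or complex symmetric polynomial, the SEEP with $p$ changed eigenvalues, $1\le p<dn$, is locally solvable if and only if one of the following holds:
\begin{itemize}
\item[(i)] $p\ge(d-1)n/2-1$;
\item[(ii)] $d$ is even, and $s=p-(d/2-1)n$ satisfies $s\ge1$ and $\binom s2\ge(d/2-1)n$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (i) is $k\le(d+1)n/2+1$. For $1\le s\le n$ we have $\delta(k)=\binom{s+1}2$, and (ii) is $\delta(k)\ge p$. For $s>n$, condition (i) holds anyway.
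\end{proof}

\begin{remark}
For $d=2$, condition (ii) holds for every $p\ge1$, in agreement with \cite{CLX,GA}. For $d\ge3$, both conditions require $p\ge n-1$. So a formula that reassigns a few eigenvalues of a large generic symmetric polynomial cannot exist beyond degree two. The inequality $\binom{s+1}2\ge p$ in (ii) is also the condition of Helmke, Rosenthal and Wang \cite{HRW} for generic pole placement by complex symmetric output feedback, with $Z_0$ in the role of the gain.
\end{remark}

\section{Numerical examples}

The numbers in this section are exact evaluations of the formulas above.

\begin{example}
For generic symmetric polynomials of size $n=100$, Corollaries \ref{cor:det}, \ref{cor:pre} and \ref{cor:sym} give the following values.
\begin{center}
\begin{tabular}{l|ccccc}
degree $d$ & 2 & 3 & 4 & 5 & 6\\ \hline
number of eigenvalues & 200 & 300 & 400 & 500 & 600\\
eigenpairs needed to determine $P$ up to a scalar & 200 & 202 & 300 & 303 & 400\\
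least $p$ with an update other than a rescaling & 1 & 99 & 101 & 198 & 201\\
least $p$ for which the SEEP is locally solvable & 1 & 99 & 115 & 199 & 221\\
most generic eigenpairs that can be prescribed & 114 & 201 & 220 & 302 & 324
\end{tabular}
\end{center}
For $d=2$ and $p\le100$, the updates in Remark \ref{rem:GA} are the only ones exactly when $p\le85$.
\end{example}

\begin{example}
The mass-spring system in \cite[Section 5]{GA} has $n=10$, a connected graph, and at most four nonzero entries per row. The update computed there retains $16$ eigenpairs and is full. By Theorem \ref{thm:sparse}, after almost any perturbation of the diagonals of $M$, $D$ and $K$, every symmetric update that retains $16$ eigenpairs and is not a rescaling has a row with at least six nonzero entries.

A hexahedral elasticity model on a box grid, with trilinear elements, has $w=81$. If its graph is connected and its diagonals are generic, then $243$ eigenpairs determine it up to a scalar among symmetric quadratics with at most $81$ entries per row, however fine the mesh. For a generic tridiagonal quadratic with $n\ge5$, Theorem \ref{thm:band} shows that the exact number among symmetric tridiagonal quadratics is six.
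\end{example}

\begin{example}
Genericity cannot be dropped. In a diagonal polynomial of any degree, one eigenvalue can be moved with no spillover and no fill-in. Our impossibility statements also rely on eigenvectors being retained along with eigenvalues, as in \eqref{eq:V}.
\end{example}

\medskip\noindent{\bf Conclusion.} For generic structured polynomials of the four types, we have found the dimension of the space of no-spillover updates in every degree $d\ge2$, and an exact criterion for local solvability of the SEEP. In the generic symmetric case, moving a few eigenvalues of a large model without spillover is possible only in degree two. There the known formula gives all updates up to scale, and a connected sparse model with generic diagonal cannot be updated in this way without fill-in. We have not determined the exact threshold for a general sparsity pattern, nor which distant aimed eigenvalues are attainable by real updates.

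\end{document}
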